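# Nonlocal persistent excitation in adaptive model predictive control and the critical forgetting factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive model predictive control of unconstrained, linearly parametrized nonlinear systems in which excitation comes only from a periodic reference. Convergence of this scheme is known for small initial errors in the state and the estimate, with a reference built from the true parameter. We remove these restrictions by updating the prediction model and the reference from a least squares estimate with forgetting. The parameter lies in a known compact set whose models, and their linearizations, can be steered to their references. For any bounded set of initial errors, suitable tuning and small noise give a persistently exciting closed loop and exponential convergence to errors proportional to the noise bound. No growth condition or open loop stability is needed. The result is global if the nominal loop has a global Lipschitz Lyapunov function with exponential decay, the regressor has subcritical polynomial growth, and the forgetting factor exceeds an explicit value. For this scheme and class of systems, that value cannot be lowered.

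## 1 Introduction

An adaptive controller learns from the signals it produces, and good regulation tends to make those signals uninformative. In model predictive control (MPC) there is a further difficulty. Only the first move of each plan is applied, so an informative plan need not give a persistently exciting (PE) closed loop.

For linear systems, excitation can be enforced directly. Marafioti et al. (2014) constrain the first input using past data, Hernandez Vicente and Trodden (2019) reserve part of the input for excitation, and Lu and Cannon (2022) use injected noise. Brüggemann and Bitmead (2020) treat nonlinear systems and leave the optimization problem unchanged. They track a periodic PE reference and estimate by recursive least squares with forgetting. Their main result (Theorem 22) requires small initial errors in both the state and the estimate, a Hessian condition, and a reference that is feasible for the true parameter. They leave online recomputation of the reference open.

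Large uncertainty is treated by Köhler (2026), who also allows input constraints, soft state constraints, measurement noise and varying parameters. His guarantees bound the cumulative tracking error and do not assert excitation or parameter convergence. They are semiglobal for open loop stable systems, and regional with small uncertainty otherwise. Outside MPC, Hanba (2015) steers discrete-time systems near a target under a reachability assumption. Karafyllis and Krstic (2016) and Karafyllis et al. (2018) avoid growth conditions in continuous time by holding a least squares model until a trigger or a timer fires. We borrow this device and the idea of counting updates by dimension.

In discrete time with noise, growth limits what any feedback can achieve globally; see Guo (1997), Li et al. (2006) and Liu and Li (2023). These works concern scalar plants whose nonlinearity can be cancelled in one step. They do not address the loss of information through forgetting while a large state decays gradually.

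This paper gives two nonlocal versions of the theorem of Brüggemann and Bitmead, with the same cost function and estimator and without the Hessian condition. Theorem 18 is semiglobal. It allows arbitrary $C^2$ nonlinearities and every forgetting factor, provided the models are controllable in the sense of Assumption 5, the horizon and initial covariance are large, and the noise is small.

Theorem 20 is global. Suppose there are $S$ parameters, the regressor grows at most like $|x|^b$, and the nominal loop has a global Lipschitz Lyapunov function with contraction factor $\rho$. Define
$$
b_S=\min_{g>1}\frac{g}{1-g^{-S}}=\frac{(S+1)^{1+1/S}}{S},\qquad
\kappa_S(b)=\max_{1\le g\le b}\Big(1-\frac gb\Big)\sum_{i=0}^{S-1}g^i. \tag{1}
$$
If $b<b_S$ and the forgetting factor satisfies $\lambda^{\kappa_S(b)}>\rho^2$, all trajectories are bounded under bounded noise. For small noise they are PE and converge exponentially up to the noise level. The number $b_S$ is implicit in Li et al. (2006), see Remark 22. The condition on $\lambda$ is, to our knowledge, new, and Theorem 21 shows that it is sharp for our scheme.

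### Outline

Section 4 constructs the references.

- 4i) Near a steady state with controllable linearization, arbitrarily small PE references exist exactly when the basis functions are locally linearly independent.

Section 5 treats tracking with a fixed model.

- 5i) A long horizon gives a Lipschitz Lyapunov function.
- 5ii) Close tracking of the reference of any model, even a wrong one, is exciting.

Section 6 adds the estimator.

- 6i) The model is held until a timer expires or a prediction fails.
- 6ii) Each failed prediction forces a gain of information.

Section 7 combines these facts into the three theorems, and Section 8 gives examples.

## 2 Problem formulation

Consider
$$
x_{k+1}=f(x_k,u_k,\theta)+w_k,\qquad f(x,u,\vartheta)=f_0(x,u)+\varphi(x,u)^\top\vartheta, \tag{2}
$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, unknown parameter $\theta\in\mathbb R^S$ and disturbance $|w_k|\le\bar w$. The regressor is $\varphi^\top=[f_1\ \cdots\ f_S]$, and $\varphi_k=\varphi(x_k,u_k)$. Norms are Euclidean or spectral, and $|v|_A^2=v^\top Av$.

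**Assumption 1.** The functions $f_0,\dots,f_S$ are $C^2$, and $\theta$ lies in a known compact set $\Theta$. △

The set $\Theta$ need not be convex or connected. We call its elements *models* and write $d$ for its diameter.

**Definition 2.** A sequence $\{x_k,u_k\}$ is PE if there are an integer $M'$ and $\alpha,\beta>0$ such that $\alpha I\le\sum_{i=j}^{j+M'-1}\varphi_i\varphi_i^\top\le\beta I$ for all $j\ge0$. △

**Problem 3.** Regulate (2), keep the closed loop PE and estimate $\theta$, without assuming that the initial state or the initial estimate is close to its target. △

## 3 Preliminaries

### 3.1 The model predictive control framework

Each model has its own reference. Section 4 shows how to obtain such a family.

**Assumption 4.** For each $\vartheta\in\Theta$ we are given a PE sequence $(x_r(k,\vartheta),u_r(k,\vartheta))$ of common period $M$ with $x_r(k+1,\vartheta)=f(x_r(k,\vartheta),u_r(k,\vartheta),\vartheta)$. It is Lipschitz in $\vartheta$ on $\Theta$. △

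Let $\bar r=\max_{k,\vartheta}|x_r(k,\vartheta)|$. Given $(x,\vartheta,k)$, write $z=x-x_r(k,\vartheta)$ and solve
$$
V_N(x,\vartheta,k)=\min_{\mathbf u}\sum_{i=0}^{N-1}\Big(|x_{i|k}-x_r(k+i,\vartheta)|_Q^2+|u_{i|k}-u_r(k+i,\vartheta)|_R^2\Big) \tag{3}
$$
subject to $x_{0|k}=x$ and $x_{i+1|k}=f(x_{i|k},u_{i|k},\vartheta)$. The weights are positive definite, and after a common scaling $Q\ge I$ and $R\ge I$. The cost is continuous and coercive in $\mathbf u$, so minimizers exist. The first element of any minimizer is called an *MPC input*. We need neither uniqueness nor continuity of this input.

### 3.2 Asymptotic controllability

**Assumption 5.** For each $\vartheta\in\Theta$, from every state and initial time, some input sequence drives the tracking error of model $\vartheta$ to zero asymptotically. The same holds for the linearization of that model along its reference. △

**Remark 6.** At any given parameter, this follows from the incremental stabilizability assumed by Brüggemann and Bitmead (2020), which provides local exponential tracking of every trajectory. Subdivide the segment from $x_r$ to $x$, and let each point track the trajectory of its predecessor. The resulting state and input errors are bounded by $|z|$ times a fixed decaying exponential. Dividing by $|z|\to0$ and taking a diagonal subsequence gives the property of the linearization. △

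Except in Section 4, Assumptions 1, 4 and 5 are in force from now on.

**Lemma 7.** There is a nondecreasing $\gamma:(0,\infty)\to[1,\infty)$ such that, for all $N,\vartheta,k$, all $|z|\le r$ and every MPC input $u$,
$$
|z|^2+|u-u_r(k,\vartheta)|^2\le V_N(x,\vartheta,k)\le\gamma(r)|z|^2. \tag{4}
$$
△

**Proof.** The lower bound comes from the first summand of (3). For the upper bound, periodicity leaves only $M$ values of $k$ to consider.

*Step I: small errors.* Fix $\vartheta_0$ and $k$. Steer a basis of initial errors in the linearization and superpose the inputs. This gives a positive multiple $p$ of $M$ and matrices $K_i$ such that the corrections $K_iz$, $i<p$, reduce the linearized error to at most $|z|/4$ in $p$ steps.

Apply $u_r(k+i,\vartheta)+K_iz$ to the nonlinear model $\vartheta$. The errors vanish for $z=0$, and their derivatives in $z$ are continuous in $(z,\vartheta)$. For $(z,\vartheta)$ near $(0,\vartheta_0)$, the error is therefore at least halved in $p$ steps at a cost $O(|z|^2)$. Repeat this maneuver and cover $\Theta$ by finitely many neighborhoods. We obtain $\delta_0,\gamma_0>0$ with $V_N\le\gamma_0|z|^2$ for $|z|\le\delta_0$ and all $N,\vartheta,k$.

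*Step II: bounded errors.* From each $(z,\vartheta,k)$ with $|z|\le r$, a finite input sequence reaches an error smaller than $\delta_0$. The same sequence works in a neighborhood. Compactness and Step I give a bound $V_N\le\bar V$ independent of $N$, so $V_N\le\max\{\gamma_0,\bar V/\delta_0^2\}|z|^2$. Let $\gamma(r)$ be the least valid constant. ∎

## 4 Persistently exciting reference trajectories

For regulation, the references should stay near a steady state. The following criterion needs no eigenvalue or output reachability condition.

**Proposition 8.** Let Assumption 1 hold. Let $(x_s(\vartheta),u_s(\vartheta))$ be a steady tuple of model $\vartheta$ that is Lipschitz on $\Theta$ and has a controllable linearization for every $\vartheta$. The following are equivalent.

1. For each $\vartheta$, the functions $f_1,\dots,f_S$ are linearly independent on every neighborhood of the steady tuple.
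2. For every $\delta>0$, some family satisfying Assumption 4 stays within $\delta$ of the steady tuples.

If these hold and each model can be steered asymptotically to $x_s(\vartheta)$ from every state, the family can be chosen to satisfy Assumption 5. △

**Proof.** If $\varphi^\top v=0$ near a steady tuple for some $v\ne0$, no sequence in that neighborhood is PE. Hence 2 implies 1. Now assume 1.

*Step I: local steering.* Let $F(x,\mathbf u,\vartheta)$ be the $n$-step transition map, and let $\mathcal C(\vartheta)=\partial_{\mathbf u}F$ at the steady values. By controllability and compactness, $\mathcal C^+=\mathcal C^\top(\mathcal C\mathcal C^\top)^{-1}$ is Lipschitz on $\Theta$. Consider
$$
y\mapsto y-F(x_s+\xi,\mathbf u_s+\mathcal C^+y,\vartheta)+x_s+\xi'.
$$
This map and its derivative in $y$ vanish at $y=\xi=\xi'=0$. So there are $\delta_1,\delta_2>0$, independent of $\vartheta$, such that for $|\xi|,|\xi'|\le\delta_2$ it maps the ball $|y|\le\delta_1$ into itself with derivative of norm at most $1/2$. Its fixed point is Lipschitz in $(\xi,\xi',\vartheta)$ and of size $O(|\xi|+|\xi'|)$. The corresponding input steers $x_s+\xi$ to $x_s+\xi'$ in $n$ steps. Along this segment $\partial_{\mathbf u}F\,\mathcal C^+$ is invertible.

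*Step II: waypoints.* Fix a small $\delta'>0$. By 1, for each $\vartheta$ there are finitely many offsets from the steady tuple, of norm at most $\delta'$, at which the matrices $\varphi\varphi^\top$ have a positive definite sum. The same offsets work for nearby models. By compactness, a single list of $q$ offsets works for all of $\Theta$.

Visit these state and input pairs cyclically. After each visit the state is $x_s+O(\delta')$, and Step I steers it to the next waypoint. The resulting family has period $q(n+1)$, satisfies Assumption 4 and stays within $O(\delta')$ of the steady tuples.

*Step III: controllability.* The linearization can be driven to zero on any steering segment. For the nonlinear model, first approach $x_s$. At a sufficiently late time congruent to $-n$ modulo $M$, use Step I to join the reference at the first waypoint. ∎

## 5 Persistently exciting reference tracking with a fixed model

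### 5.1 Robustly stable tracking error

**Definition 9.** Fix $N$ and $h\in[1,\infty]$. A function $U(x,\vartheta,k)$ is a *tracking Lyapunov function of level $h$*, with constants $c\ge1$ and $\rho\in(0,1)$, if for all $\vartheta\in\Theta$ and $k$:

- $U\ge|z|$, and $U=0$ when $z=0$;
- $U$ is $c$-Lipschitz in $x$ on $|z|\le h+1$;
- $U(f(x,u,\vartheta),\vartheta,k+1)\le\rho U(x,\vartheta,k)$ whenever $U(x,\vartheta,k)\le h$ and $u$ is an MPC input. △

If $U(x,\vartheta,k)\le h$ and $|e|\le1$, these properties give
$$
U(f(x,u,\vartheta)+e,\vartheta,k+1)\le\rho U(x,\vartheta,k)+c|e|. \tag{5}
$$
For $h=\infty$ this holds for all $x$ and $e$. The decrease argument in the next proof is standard (Grimm et al., 2005; Boccia et al., 2014).

**Lemma 10.** If $h<\infty$ and $N\ge1+2\gamma(h)^2$, then $\sqrt{V_N}$ is a tracking Lyapunov function of level $h$. △

**Proof.** Let $V=V_N(x,\vartheta,k)\le h^2$ and $\gamma=\gamma(h)$. The first stage costs at least $V/\gamma$. Some predicted error $z_i$ with $1\le i<N$ satisfies $|z_i|^2\le V/(N-1)$. From the successor state, follow the old plan until step $i$ and continue optimally. By (4), the new value is at most
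$$
V-\frac V\gamma+\frac{\gamma V}{N-1}\le\Big(1-\frac1{2\gamma}\Big)V.
$$

On $|z|\le h+1$, all minimizers lie in a bounded set by (4). For inputs in this set, the square root of the cost is a norm of a vector that is Lipschitz in $x$, uniformly in $\mathbf u,\vartheta,k$. Using the minimizer at one state as a candidate at another shows that $\sqrt{V_N}$ is Lipschitz. ∎

### 5.2 Globally stable tracking error

The next assumption is used only for the global result. It concerns the controller with known parameter.

**Assumption 11.** The horizon $N$ admits a tracking Lyapunov function of level $\infty$ with constants $c,\rho$. For some $b\ge1$, every MPC input $u$ at $x$ satisfies $|\varphi(x,u)|\le c(1+|x|)^b$. △

**Lemma 12.** Assumption 11 holds for all large $N$ in each of the following cases.

(a) The $f_j$ are globally Lipschitz, $\gamma$ is bounded, and $b=1$. This includes linear models.

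(b) $f(x,u,\vartheta)=F(x,\vartheta)+u$, the regressor depends only on $x$, and for some $b>1$ and $C>0$,
$$
|F(x,\vartheta)|\ge C^{-1}|x|^b-C,\qquad |F(x,\vartheta)|+|\varphi(x)|\le C(1+|x|)^b
$$
for all $x$ and $\vartheta\in\Theta$. △

**Proof.** In case (a), the proof of Lemma 10 applies on the whole space, and (4) bounds the input linearly. For linear models $V_N$ is a quadratic form in $z$, so $\gamma$ is constant.

In case (b), let $N\ge3$ and let $z_i,v_i$ be the optimal state and input errors. Then $z_{i+1}=F_i+v_i$, where $F_i$ is the difference of $F$ between prediction and reference. Hence $|v_i|^2+|z_{i+1}|^2\ge|F_i|^2/2$. Comparison with the plan that cancels the error in one step gives
$$
|z_1-F_0|_R^2+\tfrac12|F_1|^2\le|F_0|_R^2,\qquad\text{so}\qquad |F_1|^2\le4|R|\,|z_1|\,|F_0|.
$$
If $|z_0|$ is large and $|z_1|\ge|z_0|/2$, this yields $|z_1|^{2b}=O(|z_1|^{b+1})$, which is impossible. So there is $r$, independent of $N$, such that $|z_1|\le|z_0|/2$ whenever $|z_0|\ge r$.

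Put $\Gamma=\sqrt{\gamma(r)}$. Since $V_N\ge|F_0|^2/2$, there is $r'\ge1$, independent of $N$, with $\sqrt{V_N}>\Gamma|z|$ for $|z|\ge r'$. Take $N$ as in Lemma 10 for the level $\Gamma r'$, and set $U=\min\{\sqrt{V_N},\Gamma|z|\}$. This function is at least $|z|$. It is Lipschitz on $|z|\le r'$ and equals $\Gamma|z|$ for $|z|\ge r'$, so it is globally Lipschitz. If $\sqrt{V_N}\le\Gamma|z|$, then $|z|<r'$ and Lemma 10 gives the decrease. Otherwise $|z|>r$, and $U$ is at least halved. ∎

### 5.3 Persistently exciting perturbed solution

**Lemma 13.** There are $\alpha>0$ and $\delta\in(0,1]$, independent of $N$ and $\vartheta$, with the following property. If MPC inputs for model $\vartheta$ are applied at $M$ consecutive times, and $|x_k-x_r(k,\vartheta)|\le\delta$ at those times, then the sum of $\varphi_k\varphi_k^\top$ over those times is at least $\alpha I$. △

**Proof.** Along the reference, this sum does not depend on the starting time. It is positive definite and continuous in $\vartheta$, hence at least $2\alpha I$ on $\Theta$ for some $\alpha>0$. By (4), the input errors are at most $\sqrt{\gamma(1)}\,\delta$. Uniform continuity of $\varphi$ on bounded sets gives the claim. ∎

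## 6 Recursive least squares with forgetting factor

### 6.1 The estimator

We use the estimator of Brüggemann and Bitmead (2020), see also Johnstone et al. (1982), written in terms of the inverse covariance $\Pi_k$:
$$
\begin{aligned}
\Pi_{k+1}&=\lambda\Pi_k+\varphi_kT^{-1}\varphi_k^\top,\\
\hat\theta_{k+1}&=\hat\theta_k+\Pi_{k+1}^{-1}\varphi_kT^{-1}\big(x_{k+1}-f(x_k,u_k,\hat\theta_k)\big).
\end{aligned} \tag{6}
$$
Here $\lambda\in(0,1)$, $\Pi_0>0$, and the weight $T>0$ is fixed. Scaling $\Pi_0$ and $T^{-1}$ together, we assume $T\le I$. Define
$$
\omega_k=|\theta-\hat\theta_k|_{\Pi_k},\qquad
\check\theta_k\in\arg\min_{\vartheta\in\Theta}|\vartheta-\hat\theta_k|_{\Pi_k},\qquad
c_\lambda=\Big(\frac{|T^{-1}|}{1-\lambda}\Big)^{1/2}\ge1.
$$
Projection in this metric is classical (Goodwin and Sin, 1984). Here it is not fed back into (6).

**Lemma 14.** For any inputs and all $k\ge j$,
$$
\omega_k\le\lambda^{(k-j)/2}\omega_j+c_\lambda\bar w, \tag{7}
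$$
$$
\sum_{i<k}\lambda^{k-1-i}|\varphi_i^\top(\theta-\check\theta_k)|^2\le|\theta-\check\theta_k|_{\Pi_k}^2\le4\omega_k^2. \tag{8}
$$
△

**Proof.** The estimate $\hat\theta_{k+1}$ minimizes the nonnegative quadratic
$$
\lambda|\vartheta-\hat\theta_k|_{\Pi_k}^2+|x_{k+1}-f(x_k,u_k,\vartheta)|_{T^{-1}}^2,
$$
whose Hessian is $2\Pi_{k+1}$. Evaluation at $\theta$ gives $\omega_{k+1}^2\le\lambda\omega_k^2+|w_k|_{T^{-1}}^2$, and (7) follows. For (8), expand $\Pi_k$ and use $|\check\theta_k-\hat\theta_k|_{\Pi_k}\le\omega_k$. ∎

### 6.2 Updating the model and the reference

Choose a tolerance $\eta>0$ and an integer $L\ge1$. Time is divided into *epochs*, the first starting at $0$.

1. In an epoch that starts at time $\sigma$, use the model $\vartheta_k=\check\theta_\sigma$ and apply an MPC input for $(x_k,\vartheta_k,k)$.
2. Compute the prediction error
$$e_k=x_{k+1}-f(x_k,u_k,\vartheta_k)=\varphi_k^\top(\theta-\vartheta_k)+w_k.$$
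Call $k$ an *alarm* if $|e_k|>\eta(1+|x_k|)$.
3. Start a new epoch at $k+1$ if $k$ is an alarm or $k+1=\sigma+L$.

An epoch without an alarm is called *quiet*. The scheme stores no past regressors and adds no constraint to (3).

The next lemma adapts the familiar bound of a prediction error by a ratio of determinants, see e.g. Guo (1997). Keeping one output direction per alarm makes each update have rank one.

**Lemma 15.** Let $\omega_k\le\bar\omega$ for all $k\ge\tau$, where $\bar\omega>0$. Let $\tau\le t_1<\dots<t_J$ be alarms, not necessarily consecutive, with $|e_{t_j}|\ge2\bar w$. There are vectors $\psi_j$ with $|\psi_j|\le\lambda^{-t_j/2}|\varphi_{t_j}|/\bar\omega$ such that the matrices
$$
G_j=\lambda^{-t_j}I+\sum_{i<j}\psi_i\psi_i^\top,\qquad G_j'=G_j+\psi_j\psi_j^\top
$$
satisfy $G_j'\le G_{j+1}$ for $j<J$ and, with $K=2\sqrt{d^2+4}$,
$$
\frac{\det G_j'}{\det G_j}\ge\Big(\frac{|e_{t_j}|}{K\bar\omega}\Big)^2. \tag{9}
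$$
△

**Proof.** Put $a_j=\theta-\vartheta_{t_j}$. Choose a unit vector $v_j$ with $v_j^\top\varphi_{t_j}^\top a_j=|\varphi_{t_j}^\top a_j|\ge|e_{t_j}|/2$, and set $\psi_j=\lambda^{-t_j/2}\varphi_{t_j}v_j/\bar\omega$. The ordering of the matrices is immediate.

For $j\ge2$, the model used at $t_j$ is $\check\theta_\sigma$ for some $\sigma\in(t_{j-1},t_j]$. Hence (8) gives
$$
\sum_{i<j}\lambda^{t_j-t_i}|\varphi_{t_i}^\top a_j|^2\le4\bar\omega^2.
$$
So $|a_j|_{G_j}^2\le\lambda^{-t_j}(d^2+4)$ for every $j$. By the Cauchy–Schwarz inequality,
$$
\frac{\det G_j'}{\det G_j}=1+\psi_j^\top G_j^{-1}\psi_j\ge\frac{(\psi_j^\top a_j)^2}{|a_j|_{G_j}^2},
$$
which proves (9). ∎

**Corollary 16.** Given $\eta$, $\lambda$, $\Phi\ge1$ and an integer $W$, there is $\epsilon_1>0$ with the following property. If $\bar w\le\epsilon_1$ and $\omega_k\le\epsilon_1$ for all $k\ge\tau$, then any $W$ consecutive times from $\tau$ on contain at most $S$ alarms $t$ with $|\varphi_t|\le\Phi$. △

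**Proof.** Take $\epsilon_1\le\min\{1,\eta/2\}$ and suppose there are $S+1$ such alarms. Apply Lemma 15 with $\bar\omega=\epsilon_1$. Then $G_{S+1}'\le\lambda^{-W}(S+2)\Phi^2\epsilon_1^{-2}G_1$. Multiplying the inequalities (9) gives
$$
\Big(\frac{\eta}{K\epsilon_1}\Big)^{2S+2}\le\Big(\frac{\lambda^{-W}(S+2)\Phi^2}{\epsilon_1^2}\Big)^S,
$$
which fails for small $\epsilon_1$. ∎

## 7 Periodic adaptive model predictive control

Every epoch is informative. A quiet epoch brings the state close to a PE reference, and an alarm increases a determinant. We now turn this alternative into convergence results for the scheme of Section 6.2. Unless stated otherwise, constants do not depend on $\theta$, $x_0$, $\hat\theta_0$, $\Pi_0$ or the disturbance, and $C$ may change from line to line.

### 7.1 Semiglobal convergence under small noise

Let $\Lambda(r)$ be one plus the supremum of $|f(x,u,\theta)|+|\varphi(x,u)|$ over $|x|\le r$, $\theta\in\Theta$ and all MPC inputs $u$ at $x$, for any horizon, model and time. It is finite by (4). Given $r_0\ge1+\bar r$ and a nondecreasing function $\chi$ with $\chi(r)\ge r+\bar r$, define
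$$
h_j=\chi(r_j),\qquad r_{j+1}=\max\{r_j,\Lambda(h_j+\bar r)\},\qquad h=h_S. \tag{10}
$$

**Proposition 17.** Suppose $N$ admits a tracking Lyapunov function of level $h$ with $U\le\chi(r)$ whenever $|x|\le r$. Then there are $\eta_0,L_0$ such that, for all $\eta\le\eta_0$, $L\ge L_0$ and $\lambda\in(0,1)$, there are $\epsilon,C>0$ and $\mu\in(0,1)$ with the following property. Put $M'=(S+1)L$. If an epoch starts at $\tau$ with $|x_\tau|\le r_0$ and $\omega_\tau\le\epsilon$, and if $\bar w\le\epsilon$, then:

(a) from $\tau$ on, $|x_k|\le h+\bar r$ and at most $S$ alarms occur;

(b) $\alpha I\le\sum_{i=j}^{j+M'-1}\varphi_i\varphi_i^\top\le CI$ for all $j\ge\tau$;

(c) for all $k\ge\tau+M'$,
$$
|x_k-x_r(k,\theta)|+|u_k-u_r(k,\theta)|+|\theta-\hat\theta_k|\le C(\mu^{k-\tau}+\bar w). \tag{11}
$$
△

**Proof.** With $\delta$ from Lemma 13, choose $\eta_0>0$ and $L_0\ge M$ such that
$$
c\eta_0(1+h+\bar r)\le(1-\rho)\delta/2,\qquad\rho^{L_0-M}h\le\delta/2,\qquad c\rho^{L_0}\le1/2.
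$$
Let $\Phi=\Lambda(h+\bar r)$ and $\epsilon\le1$. By (7), $\omega_k\le(1+c_\lambda)\epsilon$ for $k\ge\tau$.

*Step I: one epoch.* Let an epoch start at $\sigma$ with $|x_\sigma|\le r_j$, where $j\le S$. Write $U_k=U(x_k,\vartheta_\sigma,k)$, so that $U_\sigma\le h_j$. If $U_k\le h_j$ and $k$ is not an alarm, then $c|e_k|\le(1-\rho)\delta/2$, and (5) gives
$$
U_{k+1}\le\rho U_k+c|e_k|\le\rho U_k+(1-\rho)\delta/2\le h_j. \tag{12}
$$
Thus $|x_k|\le h_j+\bar r$ and $|\varphi_k|\le\Phi$ throughout the epoch, and the next epoch starts with $|x|\le r_{j+1}$.

If the epoch is quiet, (12) gives $U_k\le\delta$ for $\sigma+L-M\le k\le\sigma+L$. Lemma 13 then applies to its last $M$ samples, and the next epoch starts with $|x|\le r_0$.

*Step II: a quiet epoch occurs.* Suppose the first $S+1$ epochs from $\tau$ all end in alarms. By Step I they start within the radii $r_0,\dots,r_S$, so all their regressors are bounded by $\Phi$. For small $\epsilon$ this contradicts Corollary 16 with $W=M'$.

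*Step III: all later epochs are quiet.* Let an epoch start at $\sigma$ directly after a quiet one. By Step I, $\Pi_k\ge\lambda^{L+M}\alpha I$ for $\sigma\le k\le\sigma+L$. Together with (8), this gives throughout the new epoch
$$
|\theta-\hat\theta_k|\le C\omega_k,\qquad|\theta-\vartheta_k|\le C\omega_\sigma,\qquad|e_k|\le C\omega_\sigma+\bar w. \tag{13}
$$
For small $\epsilon$ the last bound is at most $\eta$, so the new epoch is quiet. Induction proves (a). Every window of $M'$ samples from $\tau$ on contains the last $M$ samples of a quiet epoch, which proves (b).

*Step IV: the rate.* Let $\sigma_i=\sigma_0+iL$ be the epoch starts after the first quiet epoch, so $\sigma_0\le\tau+M'$. Put
$$
y_i=|x_{\sigma_i}-x_r(\sigma_i,\vartheta_{\sigma_i})|\le h,\qquad\Omega_i=\lambda^{iL/2}+\bar w.
$$
By (7), (12) and (13),
$$
|x_k-x_r(k,\vartheta_{\sigma_i})|\le c\rho^{k-\sigma_i}y_i+C\Omega_i\qquad(\sigma_i\le k\le\sigma_{i+1}).
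$$
By (13) and Assumption 4, the references of $\vartheta_{\sigma_i}$ and $\theta$ differ by at most $C\Omega_i$. Hence $y_{i+1}\le y_i/2+C\Omega_i$. Iterating, and using (4) for the input, gives (11) for any $\mu$ with $\max\{2^{-1/L},\sqrt\lambda\}<\mu<1$. ∎

**Theorem 18.** Let Assumptions 1, 4 and 5 hold, and let $c_x,c_\theta>0$ be arbitrary. There are $\bar x$ and $N_0$, and for each $N\ge N_0$ there are $\eta_0,L_0$, with the following property. For all $\eta\le\eta_0$, $L\ge L_0$ and $\lambda\in(0,1)$ there are $\epsilon,C>0$ and $\mu\in(0,1)$ such that
$$
|x_0|\le c_x,\qquad|\theta-\hat\theta_0|\le c_\theta,\qquad\Pi_0\le(\epsilon/c_\theta)^2I,\qquad\bar w\le\epsilon
$$
imply the following. The state satisfies $|x_k|\le\bar x$ for all $k$, at most $S$ alarms occur, and the closed loop is PE with window $(S+1)L$. Moreover, (11) holds with $\tau=0$ for $k\ge(S+1)L$. △

**Proof.** Take $r_0=\max\{c_x,1+\bar r\}$ and $\chi(r)=\sqrt{\gamma(r+\bar r)}\,(r+\bar r)$. The level $h$ in (10) does not depend on $N$. Set $\bar x=h+\bar r$ and choose $N_0\ge1+2\gamma(h)^2$. By (4) and Lemma 10, Proposition 17 applies with $U=\sqrt{V_N}$, and the hypotheses give $\omega_0\le\epsilon$. ∎

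### 7.2 Global convergence

With fixed tuning and a large initial state, information is forgotten while the state decays, and the same error can be made again. The following inequality governs this competition.

**Lemma 19.** Let $1<b'<b_S$, $\nu>0$ and $\nu\kappa_S(b')<1$. There is $\varsigma\in(0,1)$ such that, whenever $D\ge0$ and $0<\xi<y\le b'\xi$,
$$
(1-g^{-S})(b'\xi+\nu D)\le\varsigma y,\qquad\text{where } g=\frac{y+D}{\xi+D}.
$$
△

**Proof.** Scale so that $\xi+D=1$. Then $1<g\le b'$, $y=\xi+g-1$ and $(g-1)/(b'-1)\le\xi\le1$. For fixed $g$ both sides are affine in $\xi$, so it suffices to check the endpoints.

At $\xi=1$ we have $y=g$, and by (1) the left side is at most $(b'/b_S)y$. At the other endpoint, $y=b'\xi$ and $D/y=(1-g/b')/(g-1)$. The left side divided by $y$ then equals
$$
1-g^{-S}\Big(1-\nu\Big(1-\frac g{b'}\Big)\sum_{i<S}g^i\Big)\le1-(b')^{-S}\big(1-\nu\kappa_S(b')\big)<1.
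$$
Let $\varsigma$ be the larger of the two constants. ∎

**Theorem 20.** Let Assumptions 1, 4, 5 and 11 hold with
$$
b<b_S,\qquad\lambda^{\kappa_S(b)}>\rho^2. \tag{14}
$$
There are $\eta_0,L_0$ such that, for all $\eta\le\eta_0$ and $L\ge L_0$, there are $C,p,w^*>0$ and $\mu\in(0,1)$ for which the following holds for every $x_0\in\mathbb R^n$, $\hat\theta_0\in\mathbb R^S$ and $\Pi_0>0$.

(i) For every $\bar w$, $\ \sup_k|x_k|\le C(1+|x_0|+\omega_0+\bar w)^p$.

(ii) If $\bar w\le w^*$, the closed loop is PE and has finitely many alarms. Moreover, (11) holds for $k\ge\tau+(S+1)L$ with some $\tau\le C\log(2+|x_0|+\omega_0)$. △

Since $\kappa_S(1)=0$, linear growth allows every forgetting factor. For quadratic growth, (14) reads $\lambda>\rho^4$ if $S=1$ and $\lambda>\rho^2$ if $S=2$.

**Proof.** By (14) and continuity of $\kappa_S$, we can choose $0<a<\log(1/\rho)$ and $b'\in(b,b_S)$ such that
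$$
\nu:=\frac{\log(1/\lambda)}{2a}\quad\text{satisfies}\quad\nu\kappa_S(b')<1.
$$
Take $\varsigma$ from Lemma 19, and $\zeta\in(0,b'-b]$ with $(1+\zeta)\varsigma\le1-\zeta$. Write $X_k=1+|x_k|$.

*Step I: motion between alarms.* Fix $\rho_1\in(\rho,e^{-a})$. Require $\eta$ small and $L$ large enough that
$$
c\eta(1+\bar r)\le\min\{\rho_1-\rho,1-\rho_1\},\qquad c\rho_1^L\le\tfrac12e^{-aL}.
$$
At a step without an alarm, (5) gives $U_{k+1}\le\rho_1U_k+1-\rho_1$ for the current model. So if the steps $j,\dots,k-1$ lie in one epoch and contain no alarm,
$$
X_k\le c\rho_1^{k-j}X_j+c_0,\qquad c_0=2+\bar r+c\bar r.
$$
An interval without alarms consists of full epochs and at most two partial ones. Chaining the estimates gives $X_k\le c^2e^{-a(k-j)}X_j+3cc_0$. With $c_1=c^2+3cc_0$, which does not depend on $\eta$ or $L$, we obtain
$$
X_k\le c_1\max\{e^{-a(k-j)}X_j,1\}\quad\text{if $[j,k)$ contains no alarm.} \tag{15}
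$$
At every step, the nominal decrease and the growth bound give
$$
X_{k+1}\le c_1X_k+|e_k|,\qquad|e_k|\le cdX_k^b+\bar w. \tag{16}
$$
In particular, $X_{t+1}\le(1+c_1/\eta)|e_t|$ at an alarm $t$.

*Step II: records of an excursion.* Fix a time $\tau_0$ and $\bar\omega\ge\max\{1,\bar w,\sup_{k\ge\tau_0}\omega_k\}$. Set
$$
c_2=c_1(1+c_1/\eta)e^a,\qquad c_3=2cc_2Ke^S,\qquad B=(c_3\bar\omega)^{1/\zeta}.
$$
Then $B>c_1$, $\log B\ge1$ and $\eta B\ge2\bar w$. Suppose $X_k\ge B$ on an interval $[s,s']$ with $s\ge\tau_0$. We claim that
$$
\log X_k+a(k-s)\le p_1\log X_s\qquad(s\le k\le s'), \tag{17}
$$
with $p_1\ge1$ independent of $\bar\omega$ and of the interval.

Put $D_k=a(k-s)+\log X_s$ and $H_0=\log(c_1X_s)+D_s\le3D_s$. Recursively, let $t_j$ be the first alarm $t\in[s,s')$ with $\log(c_2|e_t|)+D_t>H_{j-1}$, and define
$$
y_j=\log(c_2|e_{t_j}|),\qquad H_j=y_j+D_{t_j},\qquad\xi_j=H_{j-1}-D_{t_j}.
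$$
This produces $t_1<\dots<t_J$, possibly with $J=0$. Apply (15) from the time following the last alarm in $[s,k)$, or from $s$ if there is none. It shows that $\log X_k+D_k$ is at most $H_{j-1}$ for $k\le t_j$, and at most $H_J$ for $k\le s'$. Thus $y_j>\xi_j\ge\log X_{t_j}\ge\log B$, and so $\log(c_3\bar\omega)\le\zeta\xi_j$. With (16) and Assumption 11, this gives
$$
y_j\le b'\xi_j,\qquad\frac{|\varphi_{t_j}|}{\bar\omega}\le e^{b'\xi_j},\qquad\log\frac{|e_{t_j}|}{K\bar\omega}-S\ge(1-\zeta)y_j. \tag{18}
$$

*Step III: a potential for the information.* Suppose $J\ge1$ and apply Lemma 15 to these alarms. Multiply all its matrices by $\lambda^se^{2\nu D_s}$, which replaces each weight $\lambda^{-t}$ by $e^{2\nu D_t}$. Then $G_1=e^{2\nu D_{t_1}}I>I$, and by (18),
$$
|G_j'-G_j|\le e^{2q_j},\qquad q_j=b'\xi_j+\nu D_{t_j}.
$$
For $G>I$ with eigenvalues $e^{2\ell_1}\le\dots\le e^{2\ell_S}$, define $\Psi(G)=\sum_i\log\ell_i$. This function is monotone in the matrix order.

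Let $\ell_i$ and $\ell_i'$ belong to $G_j$ and $G_j'$. The update has rank one, so the eigenvalues interlace and the intervals $(\ell_i,\ell_i')$ are disjoint. By (9), their total length is at least $\log(|e_{t_j}|/(K\bar\omega))$. Weyl's inequality gives $e^{2\ell_i'}\le e^{2\ell_i}+e^{2q_j}$, so the part of each interval above $q_j$ has length less than one. By (18), their union therefore has measure at least $(1-\zeta)y_j$ inside $(0,q_j]$.

The difference $\Psi(G_j')-\Psi(G_j)$ is the integral of the decreasing function $1/\ell$ over this union. Hence
$$
\Psi(G_j')-\Psi(G_j)\ge-\log\Big(1-(1-\zeta)\frac{y_j}{q_j}\Big).
$$
For $g=H_j/H_{j-1}$, Lemma 19 and Bernoulli's inequality give
$$
(1-\zeta)\frac{y_j}{q_j}\ge(1+\zeta)(1-g^{-S})\ge1-g^{-(1+\zeta)S}.
$$
Summing over $j$ and using $G_j'\le G_{j+1}$, we obtain
$$
\Psi(G_J')-\Psi(G_1)\ge(1+\zeta)S\log(H_J/H_0). \tag{19}
$$

On the other hand, $|G_J'|\le(J+1)e^{2(b'+\nu)H_J}$ and $J\le1+H_J/a$. So $\Psi(G_J')\le S\log(c_4H_J)$, where $c_4=b'+\nu+1+1/a$. Also $\Psi(G_1)\ge S\log(\nu H_0/3)$. Substitution in (19) yields
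$$
H_J\le(3c_4/\nu)^{1/\zeta}H_0,
$$
which is trivially true for $J=0$. This proves (17) with $p_1=3(3c_4/\nu)^{1/\zeta}$.

*Step IV: boundedness.* A maximal excursion above $B$ starts at $s=\tau_0$ or follows a state with $X_{s-1}<B$. In the second case (16) gives $X_s\le c_5B^b$, where $c_5=c_1+cd+1$. By (17),
$$
X_k\le\max\{X_{\tau_0},c_5B^b\}^{p_1}\qquad(k\ge\tau_0). \tag{20}
$$
Taking $\tau_0=0$ and $\bar\omega=1+\omega_0+c_\lambda\bar w$ proves (i).

*Step V: excitation and convergence.* We use Proposition 17 with $r_0=c_1$ and $\chi(r)=c(r+\bar r)$, reducing $\eta_0$ and increasing $L_0$ as it requires. This is legitimate because $c_1$ does not depend on them. Let $\epsilon\le1$ be at most the value provided there, and put $w^*=\epsilon/(2c_\lambda)$ and $\Delta=2+|x_0|+\omega_0$.

By (7), $\omega_k\le\epsilon$ for all $k$ beyond a time $O(\log\Delta)$. From then on we may take $\bar\omega=1$ and $B=c_3^{1/\zeta}$. By (i) and (17), $X_k$ falls below $B$ within a further $O(\log\Delta)$ steps. By (20), it then remains below $B'=(c_5B^b)^{p_1}$, which does not depend on $\epsilon$.

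Divide the remaining time into blocks of length $L+\lceil a^{-1}\log B'\rceil$. For small enough $\epsilon$, Corollary 16 with $\Phi=c(B')^b$ shows that one of the first $S+1$ blocks has no alarm. By (15), $X_k\le c_1$ at the last $L$ times of that block. One of these times, $\tau$, starts an epoch, and Proposition 17 applies from there. Enlarging the window by $\tau$ and using (i) gives persistence of excitation from time zero. ∎

### 7.3 The critical forgetting factor

**Theorem 21.** Let $S\ge1$, $b>1$ and $\rho,\lambda\in(0,1)$ satisfy $\lambda^{\kappa_S(b)}<\rho^2$. There is a system that satisfies Assumptions 1, 4, 5 and 11 with these $S,b,\rho$ and $N=1$, and that has the following property. Let $T=I$ and let $\Pi_0$ be any positive multiple of $I$. For every $\eta$, $L$ and $\bar w>0$, some initial condition and disturbance give $|x_k|\to\infty$. △

**Proof.** *Step I: the system.* Let $n=m=S$, $\Theta=[0,1]^S$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\phi(x)=\langle x\rangle x$. Define
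$$
f(x,u,\vartheta)=\rho x+\varphi(x)(\vartheta-u),\qquad
\varphi(x)=\operatorname{diag}_i\big(\sin\phi_i(x)+\langle x\rangle^b\max\{\cos\phi_i(x),0\}^3\big).
$$
These functions are $C^2$. The reference $(x_r,u_r)=(0,\vartheta)$ is PE because $\varphi(0)=I$. For $N=1$ the MPC input is $u=\vartheta$, and the nominal loop is $x^+=\rho x$. All assumptions hold with $U=|x|$. Take $\theta=0$ and $\hat\theta_0=\mathbf 1=(1,\dots,1)^\top$.

*Step II: the disturbance selects the regressor.* Put $\upsilon=\min\{1,\bar w/(2\sqrt S)\}$ and restrict $w_k$ to the cube $[\upsilon,2\upsilon]^S$. The map $\phi$ is a diffeomorphism with Jacobian at least $\langle x\rangle I$. The image of any sufficiently distant translate of this cube therefore contains a cube of side $2\pi$.

So, while the states are large, $w_k$ can prescribe $\phi(x_{k+1})$ modulo $2\pi$. Phases in $[\pi/2,\pi]$ give any diagonal entry in $[0,1]$, and phase $0$ gives $\langle x\rangle^b$. We keep every diagonal entry equal to $\upsilon$, except at times $t_0<t_1<\cdots$. At $t_j$, entry $1+(j\bmod S)$ is set to $\langle x_{t_j}\rangle^b$. We call this a spike.

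By (6), $\Pi_k$ is diagonal, $\Pi_k\ge\upsilon^2I$ for $k\ge1$, and
$$
\Pi_k(\mathbf 1-\hat\theta_k)=\sum_{l<k}\lambda^{k-1-l}\varphi_l(\varphi_l\mathbf 1-w_l).
$$
Only spikes contribute positively. Hence a component of $\hat\theta_k$ is at least $1/2$ whenever the earlier spikes $l$ of that component satisfy
$$
\sum_l\lambda^{k-1-l}\langle x_l\rangle^{2b}\le\upsilon^2/2. \tag{21}
$$
The same holds for $\check\theta_k$, since the projection clips each component to $[0,1]$.

*Step III: the schedule.* Put $a=\log(1/\rho)$ and $\nu=\log(1/\lambda)/(2a)$. Since $\nu\kappa_S(b)>1$, there is $g\in(1,b)$ with
$$
\zeta:=\nu(b-g)\sum_{i<S}g^i-b>0.
$$
Let $\xi_j=g^j\xi_0$ with $\xi_0$ large, and choose $x_0$ with $|x_0|>e^{\xi_0}$ and $\varphi(x_0)=\upsilon I$. Let $t_j-1$ be the first time after $t_{j-1}$ at which $|x_k|\le e^{\xi_j}$, where $t_{-1}=0$. Below, $O(1)$ is uniform in $j$ and in large $\xi_0$.

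We show by induction that the spiked component of $\vartheta_{t_j}$ is at least $1/2$. Between spikes, $x_{k+1}=\rho x_k+O(1)$. So, as long as the assertion holds,
$$
\log|x_{t_j}|=\xi_j+O(1),\qquad\log|x_{t_j+1}|=b\xi_j+O(1),\qquad a(t_{j+1}-t_j)=(b-g)\xi_j+O(1).
$$
In particular, the states remain large enough for Step II.

For $j<S$ the sum in (21) is empty. For $j\ge S$, the model used at $t_j$ was loaded at some $k>t_j-L$, and the preceding spike of this component is $t_{j-S}$. The sum in (21) is therefore at most
$$
j\,\lambda^{t_j-t_{j-S}}e^{2b\xi_{j-S}+O(1)}=j\,e^{-2\zeta\xi_{j-S}+O(1)}.
$$
For large $\xi_0$ this is below $\upsilon^2/2$ for all $j\ge S$, which completes the induction. Since $\log|x_k|\ge\xi_j-O(1)$ on $(t_{j-1},t_j]$, the state diverges. ∎

**Remark 22.** The restriction $b<b_S$ reflects a known limit of feedback. Li et al. (2006) consider scalar plants with bounded noise and $S$ unknown coefficients of powers $p_1>\dots>p_S>0$, where $p_1>1$. They show that global stabilization is possible exactly when
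$$
g^{S+1}-p_1g^S+(p_1-p_2)g^{S-1}+\dots+(p_{S-1}-p_S)g+p_S>0\quad\text{on }(1,p_1).
$$
As all powers approach $b$, this polynomial tends to $g^{S+1}-bg^S+b$, which takes negative values on $(1,b)$ when $b>b_S$. △

**Remark 23.** Part (ii) of Theorem 20 needs a limit on the noise. For $x_{k+1}=\theta x_k+u_k+w_k$ and $x_0=0$, the disturbance $w_k=-u_k$ is bounded by (4) and keeps the regressor at zero. △

## 8 Examples

### 8.1 A fixed reference can fail

Let $x_{k+1}=\theta u_k$ with $\theta=1$, and let $Q=R=1$ and $N\ge2$. The reference $x_r=u_r=1$ is feasible and PE. Keep it fixed, as in Brüggemann and Bitmead (2020), and start from $\hat\theta_0=-1$. The applied input minimizes $(u-1)^2+(-u-1)^2$, so it is zero. The regressor vanishes and the estimate never moves, whatever $\lambda$ and $\Pi_0$ are. A nonlocal theorem therefore requires some change to that scheme.

Now take $\Theta=\{\vartheta:1/2\le|\vartheta|\le2\}$ and the references $(1,1/\vartheta)$. By Lemma 12(a), Theorem 20 applies for all large $N$ and every $\lambda\in(0,1)$.

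### 8.2 A bilinear plant

Brüggemann and Bitmead (2020) simulate
$$
x_{k+1}=\theta_1x_k+(1+\theta_2x_k)u_k+w_k
$$
with $x_s=1$, $\theta=(1.1,0.1)$ and $\hat\theta_0=(1.5,-0.4)$. Let $\Theta$ be any compact set that avoids the lines $\vartheta_1=1$ and $\vartheta_2=-1$. It may contain both of these points, and input gains of either sign.

The steady input $(1-\vartheta_1)/(1+\vartheta_2)$ is Lipschitz on $\Theta$, and the linearization has the nonzero input gain $1+\vartheta_2$. The functions $x$ and $xu$ are independent on every open set. A state with $1+\vartheta_2x\ne0$ can be sent to $x_s$ in one step. The remaining state, if there is one, moves to $\vartheta_1x\ne x$. Proposition 8 and Theorem 18 therefore apply, with references of arbitrarily small amplitude.

At the steady tuple $(0,0)$, the output reachability test of that paper fails. The input gain there is one, so Proposition 8 still provides PE references for every compact $\Theta$.

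## 9 Conclusion

When each candidate model and its linearization can be steered to its reference, a periodic reference can excite an adaptive MPC loop without a good initial estimate. It suffices to update the model and its reference on a timer and after failed predictions. Under small noise, convergence is semiglobal for arbitrary $C^2$ nonlinearities, and it is global under Assumption 11 and (14). For $1<b<b_S$, the critical forgetting factor of the scheme over this class is $\rho^{2/\kappa_S(b)}$. The behavior at this exact value remains open, as do constraints and inexact solution of the optimization problems.
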